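# ANCHORED TABLES: SUBQUADRATIC SAMPLE COMPLEXITY OF LOOKUP PARAMETERS UNDER SOFTMAX AND NORMALISATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lookup table with $K$ rows has capacity nearly linear in $K$ when its backbone is piecewise polynomial. Once the backbone contains a softmax, the general bound is that of Karpinski and Macintyre, which is quadratic in $K$. We improve the exponent, with unbounded real weights and no margin assumption. First, if each input reads $r$ rows, the VC dimension is $O(K^{2-2/(r+1)})$ for every fixed backbone built from softmax, normalisation, gates and the usual activations. For two rows this is $O(K^{4/3})$, whatever their width, where the quadratic bound is vacuous. Second, for independent tokens and for Markov and hidden-state sources, the sample complexity is nearly linear in $K$, with polynomial dependence on backbone size and context length. This determines the minimax error under Zipfian tokens up to logarithms. The first bound extends to state-keyed memories. It also shows that some sign matrices of VC dimension two need neural scorers of size $K^{\Omega(1)}$. The proofs tie every row to a few random landmark rows, so that only the landmarks are charged quadratically.

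## 1 INTRODUCTION

An embedding table may hold most of a model's parameters, yet each prediction reads only a few of its rows. Anonymous (2026) asks what such parameters cost in samples. For gated lookup injection in a ReLU, hard-attention Transformer, that paper proves nearly matching bounds, both linear in the number of rows $K$ up to a logarithm. It leaves open softmax attention, normalisation of the residual stream, and the effect of token frequencies.

Softmax is the serious obstacle. Counting sign patterns of polynomials costs about one logarithm per variable (Warren, 1968). For exponentials, the corresponding count rests on Khovanskii's bound of $2^{O(n^2)}$ solutions for a system of size $n$, and gives VC dimension $O(K^2)$ (Karpinski & Macintyre, 1997). Treating each exponential as a new variable does not help, because $\exp\langle E[a],E[b]\rangle$ already takes about $K^2$ values. Consider a network that scores a user row against an item row (He et al., 2017). It has only $K^2$ possible inputs, so the quadratic bound does not show that it generalises at all.

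**Table 1:** Bounds for a fixed backbone with exponentials, with logarithms omitted. Here $N$ is the sample size and $\Gamma$ measures dependence between tokens (Section 2.3).

| Setting | Quantity | From Karpinski–Macintyre | This paper |
|---|---|---|---|
| Two rows per input | VC dimension | $K^2$ | $K^{4/3}$ (Thm. 8) |
| $r$ rows, input- or state-keyed | VC dimension | $K^2$ | $K^{2-2/(r+1)}$ (Thm. 8, Cor. 12) |
| Independent, Markov or hidden-state tokens | samples for error $\varepsilon$ | $K^2/\varepsilon$ | $K/\varepsilon+\Gamma^2/\varepsilon^3$ (Thm. 9) |
| Zipf exponent $1<\alpha\le2$ | minimax error | $N^{-(\alpha-1)/(\alpha+1)}$ | $N^{-(\alpha-1)/\alpha}$, tight (Cor. 11) |

**Choosing the equations.** The classical argument represents each labelling by a point where at most $O(K)$ constraints are tight, and has no control over which constraints these are. We allow a small fraction of the labels to change. In return, every row can be pinned by equations that refer, directly or through a few other rows, only to a small random set of *landmarks*. The landmarks are charged quadratically, and all other rows are charged separately.

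Our contributions are:

- **A power saving for every distribution.** Theorem 8 gives $\mathrm{VCdim}=O(K^{2r/(r+1)})$. The exponent is independent of row width, depth and activation.
- **A nearly linear bound for long contexts.** Theorem 9 covers sources with limited dependence between tokens. The learner need not know the source.
- **Three consequences.** We obtain the Zipfian learning curve (Corollary 11), a subquadratic bound for routed memories and experts (Corollary 12), and a polynomial lower bound on the size of neural scorers (Corollary 13).

## 2 SETUP

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. Logarithms in bounds are to base 2.

### 2.1 Backbone

**Definition 1 (Programs).** A *smooth program* is a straight-line program in real variables. Its gates are real constants, $+$, $\times$, $\exp$, $\operatorname{erf}$, $1/u$, $\sqrt u$ and $\ln u$, where the arguments of the last three must be positive everywhere. Its *size* is its number of gates and variables.

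A *backbone* may also use threshold gates $\mathbf 1[u>0]$, and its output is one of them. We require that fixing the threshold gates to any values in $\{0,1\}$ leaves a smooth program. The arguments of the threshold gates, under all such fixings, are the *atoms* of the backbone.

A backbone of size $q$ has at most $s:=q2^q$ atoms $f$, and its output is determined by the bits $\mathbf 1[f>0]$. The definition covers softmax and hard attention, RMSNorm and LayerNorm with a positive stabiliser, ReLU, GELU, SiLU, and multiplicative gates. For a Transformer classifier, $q$ is polynomial in depth, width and context length.

### 2.2 Lookup models

**Definition 2 (Lookup model).** The trainable parameters are a table $E\in\mathbb R^{K\times p}$ and a real vector $w$ of dense weights. Each input $x$ has keys $\kappa_1(x),\dots,\kappa_r(x)\in[K]$ and a backbone $h_x$ of size at most $q$. Its label is
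$$h_x\big(w,\,E[\kappa_1(x)],\dots,E[\kappa_r(x)]\big).$$
We write $\mathcal F$ for the resulting class, and assume $r\ge2$ and $\dim w+rp\le q$.

**Remark 3.** Keys may repeat and $h_x$ may depend on $x$ arbitrarily, so real-valued features and positional encodings are included. Gated lookup injection at context length $T$ is the case $r=T$, with all slices of a token packed into one row.

### 2.3 Spread sources

**Definition 4 (Spread).** A distribution $\mu$ on token sequences $X\in[K]^r$ is *$\omega$-spread*, for $\omega\in[0,\infty)^K$, if
$$\mu\big(X_j=k_j\text{ for all }j\in J\ \big|\ X_i=k\big)\le\prod_{j\in J}\omega_{k_j}$$
whenever $i\notin J$ and the conditioning event has positive probability.

Write $\Gamma=\sum_k\omega_k$. There are three standard examples.

- Independent tokens with law $\pi$ have $\omega=\pi$, so $\Gamma=1$.
- A stationary Markov chain with $P(a,b)\le\Gamma\pi_b$ has $\omega=\Gamma\pi$. The inequality passes to the powers of $P$ and of its time reversal.
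- Suppose tokens are emitted independently given hidden states, whose joint law is arbitrary. Then $\omega_k=\max_z\Pr(k\mid z)$ works, and $\Gamma$ is at most the number of states.

## 3 UPPER BOUND

### 3.1 Counting on a triangular system

A *triangular system* has a *core* $\lambda\in\mathbb R^m$, with $m\ge1$, and blocks of variables $y_1,\dots,y_B$. Block $b$ has equations $H_b(\lambda,y_1,\dots,y_b)=0$, given by a smooth program with one output per coordinate of $y_b$. A solution is *regular* if every $\partial H_b/\partial y_b$ is invertible there.

The *ancestors* of a program are the blocks it reads, the blocks read by their equations, and so on. Its *extent* is its size plus the sizes of its ancestors' equations.

**Lemma 5 (Only the core is quadratic).** *Suppose every $H_b$, and each of the smooth programs $g_1,\dots,g_S$, has extent at most $Q$, where $Q\ge2$. Let $\Pi$ be the number of vectors $(\mathbf 1[g_j>0])_{j\le S}$ attained on regular solutions. Then*
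$$\log\Pi\le m\log(2S+2B+2)+Q^C(m^2+B).\tag{1}$$

*Proof sketch.* For each pattern, minimise a generic function of $\lambda$ alone. At most $m$ constraints are active, so the minimising core solves a system of size $mQ^C$. Given the core, the blocks are solved one at a time. The full proof is in Section A. □

### 3.2 Anchoring

Let the input set $\mathcal X$ be finite, with a distribution $\mu$.

**Definition 6 (Bundles and designs).** A *bundle* is a set $G\subseteq\mathcal X$ with a *kernel* $A_G\subseteq[r]$, such that $\kappa_j$ is constant on $G$ for each $j\in A_G$. It is *$\omega$-spread* if $\mu(G)=0$ or
$$\mu\big(\kappa_j=k_j\text{ for all }j\in J\ \big|\ G\big)\le\prod_{j\in J}\omega_{k_j}\qquad\text{for all }J\subseteq[r]\setminus A_G\text{ and all }(k_j).$$

A *bundling* is a sequence of families $\mathcal G_1,\dots,\mathcal G_r$, where the bundles in $\mathcal G_i$ are disjoint and have $i$ in their kernels. An input is *covered* if it lies in a bundle of every family.

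Given *landmarks* $\mathcal L\subseteq[r]\times[K]$, an input $x\in G$ is *anchored* if $(j,\kappa_j(x))\in\mathcal L$ for all $j\notin A_G$. A *design* consists of $\mathcal L$ and, for each bundle, a set $\mathcal R_G\subseteq G$ of anchored inputs, called *references*.

Given parameters $(w,E)$ and a design, the *anchoring procedure* runs in stages $i=1,\dots,r$. In stage $i$ it treats each $G\in\mathcal G_i$ as follows.

1. Make a private copy $y_G$ of the rows at the kernel positions of $G$.
2. Let each $x\in G$ read each position $j\in A_G$ from $y_G$, unless it already reads that position from an earlier private copy.
3. Move $y_G$ without changing the labels of the references $\mathcal R_G$.

Only step 3 changes labels. Which copy an input reads depends only on the bundling. At the end, covered inputs read only $w$ and private copies.

**Proposition 7 (Anchoring).** *Fix a bundling and finitely many parameter vectors. The moves can be chosen, after arbitrarily small shifts of the atoms, so that the following hold.*

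*(a) For every parameter vector and design, each $y_G$, extended by Lagrange multipliers, is a regular zero of a square system $H_G$ of size $q^C$. This system is determined by $G$ and a list of at most $q$ signed atoms of references. Its other variables are $w$, landmark rows, and the earlier private copies read by the listed references.*

*(b) The final label of each covered input is determined by the signs of at most $s$ fixed smooth programs of size $O(q)$, which read $w$ and at most $r$ private copies.*

*(c) Suppose all bundles are $\omega$-spread and $0<\varepsilon\le1/2$. For some $n\le q^C\varepsilon^{-1}\log(2/\varepsilon)$, there is a random design with*
$$|\mathcal R_G|\le n,\qquad \mathbb E|\mathcal L|\le r\sum_k\min\{1,r^2n\omega_k\},\tag{2}$$
*under which, for each parameter vector, the expected mass of inputs whose label changes is at most $\varepsilon$.*

*Proof sketch.* Move each copy to the point nearest a generic centre among those that preserve its references. Spread lets one landmark set supply a random sample for every bundle at once. These samples are $\varepsilon$-nets, so few other labels change. The full proof is in Section B. □

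### 3.3 Main bounds

**Theorem 8 (Subquadratic VC dimension).** *Every lookup model satisfies*
$$\mathrm{VCdim}(\mathcal F)\le q^{Cr}\,K^{2r/(r+1)}.$$
*In particular, $\mathrm{VCdim}(\mathcal F)\le q^CK^{4/3}$ when each input reads two rows.*

*Proof sketch.* A shattered set of size $N$ has a spread bundling that covers most of it and needs about $m=K(K/N)^{1/(r-1)}$ landmarks. Anchoring retains $2^{\Omega(N)}$ distinct labellings. Lemma 5 then forces $N=O(m^2)$. The full proof is in Section C. □

**Theorem 9 (Nearly linear sample complexity).** *Let the inputs be $x\in[K]^r$, with $\kappa_j(x)=x_j$. For every $0<\varepsilon\le1/2$ and $M\ge1$, there is a finite class $\mathcal H$ with*
$$\log|\mathcal H|\le q^C\big(K\log(2K)+M^2\log^2(2/\varepsilon)\big)\tag{3}$$
*and the following property. If $\mu$ is $\omega$-spread and $\sum_k\min\{1,\omega_k/\varepsilon\}\le M$, then every $f\in\mathcal F$ differs from some $h\in\mathcal H$ on a set of $\mu$-measure at most $\varepsilon$.*

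*Consequently, empirical risk minimisation over $\mathcal H$ learns every $f\in\mathcal F$ to error $2\varepsilon$, with probability $1-\delta$, from $O((\log|\mathcal H|+\log(1/\delta))/\varepsilon)$ samples.*

The proof is in Section C. One may always take $M=\Gamma/\varepsilon$. The term linear in $K$ then dominates, up to logarithms, whenever $\Gamma/\varepsilon\le\sqrt K$.

## 4 LOWER BOUND

The linear term in Theorem 9 is necessary even for independent tokens. We record the standard argument in the form needed below.

**Proposition 10.** *Suppose $\mathcal F$ contains every Boolean function of the last token, and tokens are independent with law $\pi$. Every learner given $N$ samples has expected error at least $\frac12\sum_k\pi_k(1-\pi_k)^N$ on some target in $\mathcal F$.*

*Proof.* Assign independent fair labels to the tokens. The last token of a test input ends no training input with probability $\sum_k\pi_k(1-\pi_k)^N$. On that event its label is independent of the sample. □

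The hypothesis holds whenever the backbone can output the sign of one entry of the last row. For uniform $\pi$ and $N\le K/2$, the error is at least $1/4$.

## 5 CONSEQUENCES

### 5.1 The Zipfian learning curve

Anonymous (2026, Remark 21) observes that counting only the rows a sample reads does not improve the VC bound. Under a frequency law, the frequent rows do determine the rate.

**Corollary 11 (Zipf law).** *Fix $q$, $r$ and $1<\alpha\le2$. Let the table have infinitely many rows, and let tokens be independent with $\pi_k\propto k^{-\alpha}$. Under the hypothesis of Proposition 10, the minimax expected error $\varepsilon_N$ for targets in $\mathcal F$ satisfies*
$$N^{-(1-1/\alpha)}\ \lesssim\ \varepsilon_N\ \lesssim\ \big(N^{-1}\log^2N\big)^{1-1/\alpha}.$$

*Proof.* For the lower bound, sum Proposition 10 over $k\ge(2N)^{1/\alpha}$.

For the upper bound, choose $K=O(\varepsilon^{-1/(\alpha-1)})$ so that all $r$ tokens lie in $[K]$ with probability at least $1-\varepsilon$. Conditioned on this event, the source is $2\pi$-spread, so Theorem 9 applies with $M=O(\varepsilon^{-1/\alpha})$. Since $\alpha\le2$,
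$$\log|\mathcal H|=O\big(\varepsilon^{-1/(\alpha-1)}\log^2(1/\varepsilon)\big).$$
Extend each member of $\mathcal H$ by zero outside $[K]^r$. The extended class approximates every target within $2\varepsilon$. Hence $O(\varepsilon^{-\alpha/(\alpha-1)}\log^2(1/\varepsilon))$ samples give expected error $O(\varepsilon)$. □

A deep softmax Transformer therefore has the same learning exponent as a table that stores one label per token.

### 5.2 State-keyed lookup

**Corollary 12.** *Suppose the label of each input is determined by at most $S$ bits. Suppose each bit is computed by a backbone of size $q$ from $w$ and $r$ rows, whose indices depend only on the input and the bit. Then the VC dimension is at most $q^{Cr}K^{2r/(r+1)}\log(2KS)$.*

*Proof.* Treat each pair (input, bit) as an input of a lookup model, and let $V$ be the bound of Theorem 8. If $N$ original inputs are shattered, the Sauer–Shelah lemma gives $2^N\le(NS+1)^V$. □

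This covers top-$k$ memories, and mixtures of $K$ experts of fixed size, when a forward pass selects at most $r-2$ rows. Once the earlier selections are fixed, a routing decision compares the scores of two further rows. Listing these comparisons and the output for all possible selections gives $S=O(K^r)$.

### 5.3 What two rows can represent

A backbone $h$ *represents* a matrix $Y\in\{0,1\}^{K\times K}$ if $Y_{ab}=h(u_a,v_b)$ for some real vectors $u_a,v_b$. Its size includes the dimension of these vectors.

**Corollary 13.** *Backbones of size $q$ represent at most $2^{q^CK^{4/3}\log(2K)}$ such matrices in total. For infinitely many $K$, there is a matrix of VC dimension at most two whose every representation has size at least $K^c$.*

*Proof.* There are $q^{O(q)}$ wirings, and the constants of each can be treated as dense weights. Theorem 8 with $2K$ rows and the Sauer–Shelah lemma give the count.

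The incidence matrix of a projective plane with $K$ points has at least $K^{3/2}$ ones. Deleting ones gives at least $2^{K^{3/2}}$ matrices. In each, no two rows share two ones, so no three columns are shattered. For $q<K^c$ and large $K$, the count is smaller than $2^{K^{3/2}}$. □

## 6 RELATED WORK

**VC dimension with exponentials.** Polynomial sign counting underlies the bounds of Goldberg & Jerrum (1995), Bartlett et al. (2019), Yang et al. (2026) and Anonymous (2026). Karpinski & Macintyre (1997) extend it to Pfaffian functions, and Lemma 5 refines their reduction to regular solutions. Dooley et al. (2026) apply their theorem to softmax Transformers with layer normalisation. Kratsios et al. (2026) prove finiteness for all o-minimal architectures. Bartlett & Williamson (1996) avoid the quadratic cost for two-layer sigmoid networks on bounded integer inputs, where a change of variables makes the model rational.

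**Lookup-based capacity.** Srebro et al. (2004) bound the capacity of inner-product scoring. Alon et al. (2016) use projective planes to separate sign rank from VC dimension, and Corollary 13 extends that separation to neural scorers. Bounded VC dimension alone limits a class of graphs to $2^{K^{2-\eta}}$ members, with $\eta$ depending on the dimension (Alon et al., 2011). Regularity lemmas for bounded VC dimension (Lovász & Szegedy, 2010; Fox et al., 2019) give a linear term for independent tokens, with an additive term exponential in the size of the backbone. Hutter (2021) derives the exponent in Corollary 11 for a pure memoriser.

**Borrowed techniques.** The $\varepsilon$-net theorem is due to Haussler & Welzl (1987). The greedy construction of bundles is the spread approximation of Kupavskii & Zakharov (2024). Lemma 16 is a second-moment argument of the kind used for the spread lemma (Alweiss et al., 2021; Mossel et al., 2022). Recovering all variables from a random few resembles exhaustive sampling (Arora et al., 1999), and our landmark density is the one found in cell sampling (Panigrahy et al., 2010). The new step is to use such samples to make the equations in Khovanskii's bound triangular.

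## 7 CONCLUSION AND LIMITATIONS

Reading few rows limits the capacity of a table even when the backbone is transcendental. The VC dimension is subquadratic in the number of rows, and the sample complexity is nearly linear for spread sources.

We have not proved a linear bound for every distribution. For two rows, the true exponent lies between $1$ and $4/3$. The saving in Theorem 8 shrinks as $r$ grows and its constant is exponential in $r$, so Theorem 9 is the relevant statement for long contexts. The learner in that theorem is improper, and we give no efficient implementation. We have not optimised the powers of $q$, and do not recover the depth weighting known for piecewise-linear backbones.

## A PROOF OF THE COUNTING LEMMA

### A.1 Two standard tools

A zero of a square system is *regular* if the Jacobian is invertible there.

**Lemma 14 (Khovanskii's bound).** *A map $\mathbb R^n\to\mathbb R^n$ computed by a smooth program of size $Q$ has at most $2^{CQ^2}$ regular zeros.*

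*Proof.* A Pfaffian chain of length $\ell$ and degree $a$ is a sequence of analytic functions $f_1,\dots,f_\ell$ in which every partial derivative of $f_i$ is a polynomial of degree at most $a$ in the variables and $f_1,\dots,f_i$. Khovanskii (1991) shows that $n$ polynomials of degrees $\beta_i$ in the variables and such a chain have at most
$$2^{\ell(\ell-1)/2}\Big(\prod_i\beta_i\Big)\Big(\min\{n,\ell\}\,a+\sum_i\beta_i-n+1\Big)^{\ell}$$
regular common zeros in $\mathbb R^n$; see also Lotz & Natarajan (2026).

Insert $1/u$ before each $\sqrt u$ or $\ln u$, and $e^{-u^2}$ before each $\operatorname{erf}u$. By the chain rule, the gates now form a Pfaffian chain with $\ell,a=O(Q)$. The outputs have $\beta_i=1$. □

We also use two facts about program size. Reverse-mode differentiation computes the gradient of a scalar program with constant-factor overhead. Determinants have division-free programs of polynomial size.

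**Lemma 15 (Generic minimisers).** *Let $\mathcal M$ be a smooth manifold, $\lambda:\mathcal M\to\mathbb R^m$ a local diffeomorphism, and $(\phi_j)$ a finite family of smooth functions on $\mathcal M$. The following holds for almost every vector of levels $(\delta_j)$, and then for almost every centre $\zeta\in\mathbb R^m$.*

*Suppose $z$ minimises $|\lambda-\zeta|^2$ subject to some of the constraints $\phi_j\ge\delta_j$, and let $I$ index those that hold with equality. Then $|I|\le m$, the differentials $d\phi_j(z)$ for $j\in I$ are independent, and $z$ is a nondegenerate critical point of $|\lambda-\zeta|^2$ on $\{\phi_I=\delta_I\}$.*

*Proof.* By Sard's theorem, for almost every choice of levels, each $\delta_I$ is a regular value of $\phi_I$. This gives the first two claims. Each level set is then immersed in $\mathbb R^m$ by $\lambda$, so it is a countable union of embedded open pieces. On each piece, the squared distance to almost every point is a Morse function (Milnor, 1963, Theorem 6.6). Finally, $z$ is a local minimum on its level set, because the other imposed constraints are strict. □

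For equations with independent differentials, a nondegenerate constrained critical point, together with its multipliers, is a regular zero of the gradient of the Lagrangian. We call that gradient the *Lagrange system*.

### A.2 Proof of Lemma 5

Let $\mathcal M$ be the set of regular solutions. The Jacobian of $(H_b)_b$ in $(y_b)_b$ is block triangular and invertible on $\mathcal M$. So $\mathcal M$ is a manifold, and $\lambda:\mathcal M\to\mathbb R^m$ is a local diffeomorphism.

*Compact cells.* Choose one witness in $\mathcal M$ for each pattern. Subtract a small positive constant from every $g_j$, so that the patterns are unchanged and no $g_j$ vanishes at a witness. Consider the $2S+2B+1$ functions
$$\pm g_j,\qquad \det(\partial H_b/\partial y_b)^2,\qquad -|y_b|^2,\qquad -|\lambda|^2.$$
To a pattern, assign the constraints $\phi\ge\delta_\phi$ for the appropriate sign of each $g_j$ and for all functions of the last three kinds.

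Take the levels small and positive for the first two kinds, and large and negative for the last two. Then every witness satisfies the constraints of its pattern. Choose these levels and a centre $\zeta$ as in Lemma 15.

The solutions of $(H_b=0)_b$ that satisfy a pattern's constraints form a nonempty, closed and bounded set. This set lies in $\mathcal M$, and all its points have that pattern. Choose a minimiser $z$ of $|\lambda-\zeta|^2$ on it. Different patterns give different minimisers.

*Counting cores.* Let $I$ be the set of active constraints at $z$. Since $|I|\le m$, there are at most $(2S+2B+2)^m$ choices for $I$. Let $A$ be the set of ancestors of these constraints, and let $\mathcal M_A$ be the manifold of regular solutions of $(H_b=0)_{b\in A}$ in the variables $(\lambda,y_A)$.

The projection $\mathcal M\to\mathcal M_A$ is a local diffeomorphism. Both the objective and the active constraints factor through it. Hence the projection of $z$ is a nondegenerate critical point of $|\lambda-\zeta|^2$ subject to
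$$H_b=0\quad(b\in A),\qquad \phi=\delta_\phi\quad(\phi\in I),$$
and these equations have independent differentials there.

The objective and $-|\lambda|^2$ have size $O(m)$, and every other constraint has extent at most $Q^C$. The Lagrangian, and therefore the Lagrange system, has size at most $mQ^C$. By Lemma 14, each $I$ allows at most $2^{m^2Q^C}$ values of $\lambda(z)$.

*Counting blocks.* Given $\lambda$ and $y_1,\dots,y_{b-1}$, the block $y_b$ is a regular zero of a system of size at most $Q$. It takes at most $2^{CQ^2}$ values. Thus at most $2^{CBQ^2}$ points of $\mathcal M$ share a core. Multiplying the three counts gives (1). □

## B PROOF OF THE ANCHORING PROPOSITION

### B.1 Choosing the moves

There are finitely many parameter vectors and designs, so there are finitely many *runs* of the procedure. We define stage $i$ for all runs at once, assuming the earlier stages are defined.

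First subtract a small positive constant from every atom. Choose it so that, in every run and at the current values of the variables, no bit $\mathbf 1[f>0]$ changes and no atom vanishes. Labels are from now on computed from the shifted atoms by the same Boolean rules. No current label changes.

Fix $G\in\mathcal G_i$. In each run, view the atoms of inputs in $G$ as functions of $y_G\in\mathbb R^{p|A_G|}$, with all other variables at their current values. Give each signed atom $\pm f$ a positive level $\delta_{\pm f}$ that is smaller than the current $|f|$ in every run. Choose these levels and a centre $\zeta_G$ so that Lemma 15, with $\lambda$ the identity, holds in every run.

In a given run, move $y_G$ to a minimiser of $|y_G-\zeta_G|^2$ subject to
$$\sigma_f f\ge\delta_{\sigma_f f}\qquad\text{for every atom }f\text{ of every }x\in\mathcal R_G,$$
where $\sigma_f$ is the current sign of $f$. The feasible set is closed and contains the current point, so a minimiser exists. The references keep their labels.

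At most $p|A_G|\le q$ constraints are active. Let $H_G$ be their Lagrange system. It has size at most $q^C$, and $y_G$ with its multipliers is a regular zero. The shifts, levels and centre are common to all runs, so the list of active signed atoms determines $H_G$.

Consider a position $j$ of a reference $x\in\mathcal R_G$. If it is read from neither $y_G$ nor an earlier copy, then $j\notin A_G$. Since $x$ is anchored, that position reads a landmark row. Later stages change neither $w$, nor the original rows, nor the copies already made. This proves (a).

For (b), use the atoms as shifted in stage $r$. A covered input reads every position $i$ from a private copy, because it lies in a bundle of $\mathcal G_i$.

### B.2 Sampling from landmarks

Let $\mathcal L_0$ contain each pair $(j,k)$ independently with probability $\rho_k=\min\{1,r\omega_k\}$. Write $\mu_G=\mu(\cdot\mid G)$.

**Lemma 16.** *Let $G$ be $\omega$-spread, with $\mu(G)>0$. There is a randomised rule that, given $\mathcal L_0$, returns either nothing or an input of $G$ anchored in $\mathcal L_0$, and returns each $x\in G$ with overall probability exactly $\mu_G(x)/3$.*

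*Proof.* Consider only inputs with $\mu_G(x)>0$. Such an input is anchored with probability $\rho(x)=\prod_{j\notin A_G}\rho_{\kappa_j(x)}$, which is positive by spread. Put
$$Z=\sum_{x\text{ anchored}}\frac{\mu_G(x)}{\rho(x)}.$$
If $Z>0$, pick an anchored $x$ with probability $\mu_G(x)/(\rho(x)Z)$. By Jensen's inequality,
$$\Pr(x\text{ is picked})=\mu_G(x)\,\mathbb E[Z^{-1}\mid x\text{ anchored}]\ge\frac{\mu_G(x)}{\mathbb E[Z\mid x\text{ anchored}]}.$$
Write $k_j=\kappa_j(x)$. Expanding the product below and applying spread to each term gives
$$\mathbb E[Z\mid x\text{ anchored}]=\mathbb E_{x'\sim\mu_G}\prod_{j\notin A_G}\Big(1+\mathbf 1[\kappa_j(x')=k_j](\rho_{k_j}^{-1}-1)\Big)\le\prod_{j\notin A_G}\big(1+\omega_{k_j}(\rho_{k_j}^{-1}-1)\big).$$
Each factor on the right is at most $1+1/r$, so the product is below 3. Thus $x$ is picked with probability at least $\mu_G(x)/3$. Discarding it with a suitable probability, depending only on $x$, gives equality. □

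### B.3 Few labels change

Fix a bundle $G$ and all variables other than $y_G$. As $y_G$ varies, its inputs receive a class of labellings. If this class shatters $v$ inputs, Lemma 5 with no blocks gives $v\le q\log(2sv+2)+q^C$. Its VC dimension is therefore at most $q^C$.

We use the $\varepsilon$-net theorem in the following form (Haussler & Welzl, 1987). Fix a member of a class of VC dimension at most $v$, where $v\ge1$, and draw at least $Cv\eta^{-1}\log(2/\eta)$ independent samples. With probability at least $1-\eta$, every member that agrees with it on the samples differs from it on mass at most $\eta$.

Put $\eta=\varepsilon/(3r)$ and $n=\lceil q^C\eta^{-1}\log(2/\eta)\rceil$. For each stage, draw $n$ fresh independent copies of $\mathcal L_0$. For each bundle of that stage, apply Lemma 16 independently to each copy, and let $\mathcal R_G$ be the set of returned inputs. Bundles of mass zero receive no references. Let $\mathcal L$ be the union of all $rn$ copies. A union bound gives (2).

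Fix a parameter vector and $G\in\mathcal G_i$, and condition on the earlier stages. With probability at least $1-\eta$, at least $n/6$ of the $n$ trials return an input. Given which trials do so, the returned inputs are independent with law $\mu_G$. The move preserves their labels. By the $\varepsilon$-net theorem, it changes expected $\mu_G$-mass at most $3\eta$.

The bundles of a stage are disjoint, and each move affects only its own bundle. Summing over bundles and stages bounds the expected changed mass by $3r\eta=\varepsilon$. This proves (c). □

## C PROOF OF THE MAIN BOUNDS

### C.1 Proof of Theorem 8

Let $\mathcal X$ be a shattered set of size $N$, with the uniform distribution. Fix one parameter vector for each of its $2^N$ labellings. Let $D\le q^{Cr}$ be a positive integer to be chosen below, and set
$$t=\Big(\frac{N}{4rDK}\Big)^{1/(r-1)}.$$
If $t<1$, the theorem holds. Assume $t\ge1$.

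*Building the bundles.* To form $\mathcal G_i$, start with all of $\mathcal X$. For $A\subseteq[r]$ containing $i$, call an assignment $(k_j)_{j\in A}$ *heavy* if at least $Dt^{r-|A|}$ remaining inputs have these keys. While a heavy assignment exists, choose one with $|A|$ largest. Make its remaining inputs a bundle $G$ with kernel $A$, and remove them.

By maximality, an assignment to a nonempty set $J$ of further positions matches fewer than $Dt^{r-|A|-|J|}\le|G|\,t^{-|J|}$ inputs of $G$. So $G$ is spread with $\omega_k=1/t$ for all $k$.

Every bundle has at least $D$ inputs, so the total number of bundles is $B\le rN/D$. When the process for $\mathcal G_i$ stops, fewer than $KDt^{r-1}$ inputs remain. Hence at most $rKDt^{r-1}=N/4$ inputs are uncovered.

*Many labellings survive.* Apply Proposition 7(c) with $\varepsilon=1/100$, so that $n\le q^C$. By Markov's inequality, some design has $|\mathcal L|\le q^CK/t$ and changes at most $3N/100$ labels on average over the $2^N$ parameter vectors. Fix this design. For at least half of the vectors, at most $N/10$ labels change.

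A final labelling of the covered inputs can arise from at most
$$2^{N/4}\sum_{j\le N/10}\binom Nj\le2^{3N/4}$$
of these vectors. So there are at least $2^{N/4-1}$ distinct final labellings of the covered inputs.

*Few labellings are possible.* By Proposition 7(a), each $H_G$ is one of at most $(2sn+1)^q\le2^{q^C}$ systems. Fix one for every bundle. Ordered by stage, they form a triangular system. Its blocks are the private copies with their multipliers, and its core consists of $w$ and the landmark rows. After adding a dummy variable if necessary, the core has dimension
$$1\le m\le q^C(1+K/t).\tag{4}$$

Each block reads at most $qr$ blocks from earlier stages, and there are $r$ stages. All equations and all final atoms therefore have extent at most $q^{Cr}$. Every run that uses the chosen systems ends at a regular solution.

Apply Lemma 5 with $S\le sN$, and sum over the choices of systems. This gives
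$$N/4-1\le C_1\,(B+m^2+m\log N),$$
where $C_1\le q^{Cr}$ is an integer independent of $D$.

Choose $D=8rC_1$, so that $C_1B\le N/8$. Since $m\log N\le m^2+\log^2N$, we obtain $N\le q^{Cr}m^2$. By (4), either $N\le q^{Cr}$ or $Nt^2\le q^{Cr}K^2$. In the second case, substituting for $t$ gives
$$N^{(r+1)/(r-1)}\le q^{Cr}K^{2r/(r-1)}.$$
In both cases, $N\le q^{Cr}K^{2r/(r+1)}$. □

### C.2 Proof of Theorem 9

The domain $[K]^r$ is finite, so we may fix one parameter vector for each $f\in\mathcal F$. Let $\mathcal G_i$ consist of the bundles $G_{i,k}=\{x:x_i=k\}$, with kernel $\{i\}$. This bundling covers every input. Neither it nor the moves of Section B.1 depend on $\mu$.

Put $M_1=q^CM\log(2/\varepsilon)$. Define $\mathcal H$ as the set of final labellings obtained from all the chosen parameter vectors and all designs with $|\mathcal L|\le M_1$.

*Approximation.* If $\mu$ is $\omega$-spread, so is every bundle. Apply Proposition 7(c) with $\varepsilon/3$ in place of $\varepsilon$. By (2) and the hypothesis on $M$, we have $\mathbb E|\mathcal L|\le M_1/3$ when the constant in $M_1$ is large enough. For each $f$, Markov's inequality gives a design with $|\mathcal L|\le M_1$ that changes mass at most $\varepsilon$. Its final labelling is the required $h\in\mathcal H$.

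*Size.* There are at most $2^{rK}$ choices of $\mathcal L$, and at most $(2sK^r+1)^{qrK}$ choices of the systems $H_G$. Together these contribute $q^CK\log(2K)$ to $\log|\mathcal H|$. Fix one such choice.

A reference $x$ of $G_{i,k}$ has $(j,x_j)\in\mathcal L$ for every $j\ne i$. So every earlier copy that it reads belongs to a bundle indexed by a landmark. Move the copies of all bundles indexed by landmarks into the core, and discard their equations and multipliers. This can only enlarge the set of attainable patterns.

The core now has dimension at most $q+2qM_1$. Each of the at most $rK$ remaining blocks reads only itself and the core, so all extents are at most $q^C$. Lemma 5, with $S\le sK^r$, bounds the logarithm of the number of final labellings by
$$q^C\big(M_1\log(2K)+M_1^2+K\big).$$
Since $M_1\log(2K)\le M_1^2+\log^2(2K)$, this proves (3).

*Learning.* Take a sample of size $C(\log|\mathcal H|+\log(2/\delta))/\varepsilon$. By multiplicative Chernoff bounds and a union bound, two things hold with probability at least $1-\delta$. The approximant $h$ has empirical error below $3\varepsilon/2$, and every member of $\mathcal H$ with true error above $2\varepsilon$ has empirical error above $3\varepsilon/2$. Every empirical risk minimiser then has error at most $2\varepsilon$. □
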